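# Massively Parallel Tree Embeddings from Spherical Cubes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahanchi, Andoni, Hajiaghayi, Knittel, and Zhong (SPAA 2023) showed that $n$ points of $\{1,\dots,\Delta\}^d$ can be embedded into a random tree with expected distortion $O(\sqrt{\log n}\cdot\log\Delta\cdot\sqrt{\log\log n})$ in $O(1)$ rounds of Massively Parallel Computation (MPC). Their proof combines a hybrid of grid and ball partitioning with a parallel Fast Johnson–Lindenstrauss Transform.

We give a short proof that uses neither. We project the points at random and round them with the *spherical cubes* of Kindler, O'Donnell, Rao, and Wigderson, which are randomly shifted grids with a rejection step. The analysis is elementary and is given in full. It also improves the distortion to $O(\sqrt{\log n}\cdot\log\Delta)$ and the total space to $O(nd)$. As in the original theorem, the local space is $O((nd)^\varepsilon)$ for any constant $\varepsilon\in(0,1)$, and the algorithm reports failure with probability $1/\mathrm{poly}(n)$. Machines compute with real numbers.

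## 1 INTRODUCTION

Many optimization problems are easy on trees, so it is useful to replace a metric by a tree metric with similar distances. Bartal [5] showed how to do this with polylogarithmic expected distortion using a hierarchy of random partitions. Fakcharoenphol, Rao, and Talwar [10] reached the optimal bound of $O(\log n)$.

For large Euclidean datasets, one wants to build such a tree in few parallel rounds and little memory. With polynomial aspect ratio, dimension reduction followed by shifted grids gives distortion $O(\log^2 n)$ in $O(1)$ MPC rounds. Ahanchi et al. [1] lowered this to $\tilde O(\log^{1.5}n)$ with near-linear total space. The obstacle they faced is that ball partitions, which cut close pairs less often than grids do, are too large to store on a machine. This suggests a question:

*Can a grid itself be made to cut as rarely as a ball partition, while still fitting on one machine?*

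It can, if a point is allowed to reject a grid in which it lies near a wall. This idea comes from work on foams and parallel repetition [17]. We show that it gives a direct proof of the main theorem of [1].

### 1.1 Massively Parallel Computation

In the MPC model [6, 12, 16], the input is spread over machines that alternate between local computation and communication. In one round, a machine can send and receive only as much as fits in its *local space*. The *total space* is the sum of the local spaces. Our input is the $nd$ coordinates of the points. We work in the fully scalable regime, with local space $O((nd)^\varepsilon)$ for an arbitrary constant $\varepsilon\in(0,1)$.

The algorithm of [1] uses real shifts and Gaussian entries. We likewise let a word hold a real number. Machines can sample uniform and Gaussian variables and evaluate elementary functions and floors. Their running time is polynomial in $n$, $d$, and $\log\Delta$.

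### 1.2 Grid Partitioning Methods for Tree Metrics

**1.2.1 Grids and Balls.** A randomly shifted unit grid in $\mathbb R^k$ [4] separates $x$ and $y$ with probability at most $\|x-y\|_1$. This can be as large as $\sqrt k\,\|x-y\|_2$. Ball partitioning [3, 8] saves a factor of $\sqrt k$ at equal diameter, but it uses $2^{O(k\log k)}$ shifted grids of balls to cover space. Hybrid partitioning [1] splits $k=O(\log n)$ coordinates into $O(\log\log n)$ buckets and intersects ball partitions of the buckets.

**1.2.2 Spherical Cubes.** Kindler, O'Donnell, Rao, and Wigderson [17] obtain the same saving with cubes. Their construction builds on Raz [21] and on the correlated sampling of Holenstein [14]. We use a finite version of it. Let

$$F(z)=\prod_{j=1}^k\sin^2(\pi z_j)\ \text{ for } z\in[0,1]^k,\qquad F(z)=0\ \text{ otherwise}.$$

**Definition 1.** *Let $N=k2^k$. Draw shifts $\theta_0,\dots,\theta_N\in[0,1)^k$ and thresholds $\tau_1,\dots,\tau_N\in[0,1)$, uniformly and independently. Trial $t\in[N]$ **accepts** $x\in\mathbb R^k$ **into cell** $a\in\mathbb Z^k$ if $\tau_t<F(x+\theta_t-a)$. This is possible only for $a=\lfloor x+\theta_t\rfloor$. The **rounding** of $x$ is*

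$$R(x)=(t,\lfloor x+\theta_t\rfloor),$$

*where $t$ is the first trial that accepts $x$, or $t=0$ if there is none.*

The function $R$ is described by $O(k^22^k)$ words. Since it falls back on the plain grid $\theta_0$, every point receives a value.

### 1.3 Our Contributions

Write $[\Delta]=\{1,\dots,\Delta\}$.

**Theorem 1.** *Fix constants $\varepsilon\in(0,1)$ and $c\ge1$, and let $P\subseteq[\Delta]^d$ be a set of $n\ge2$ points. In the model of Section 1.1, there is an $O(1)$-round randomized algorithm with $O((nd)^\varepsilon)$ local space and $O(nd)$ total space that behaves as follows. With probability at least $1-n^{-c}$ it outputs a weighted tree $T$ with vertex set $P$, and otherwise it reports failure. For all $p,q\in P$:*

1. *$\mathrm{dist}_T(p,q)\ge\|p-q\|_2$ whenever a tree is output;*
2. *$\mathbb E[\mathrm{dist}_T(p,q)\mid\text{success}]\le O(\sqrt{\log n}\cdot\log\Delta)\cdot\|p-q\|_2$.*

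*The hidden constants depend only on $\varepsilon$ and $c$.*

This implies Theorem 1 of [1], whose distortion has a further factor $\sqrt{\log\log n}$ and whose total space is $O(nd+n\log n\,(\log\Delta\log\log n+\min(d,\log^2n)))$. We assume no relation among $n$, $d$, and $\Delta$.

**1.3.1 Methods: Spherical Cube Partitioning.** All the geometry is in the following lemma. It is the rounding theorem of [17] for finitely many trials, and we prove it in Section 3.

**Lemma 1.** *Let $x,y\in\mathbb R^k$. If $R(x)=R(y)$, then $\|x-y\|_\infty<1$. Moreover, $\Pr[R(x)\ne R(y)]\le7\|x-y\|_2$.*

The lemma suits a Gaussian projection to $k$ dimensions. A close pair has projected Euclidean distance about $\sqrt k$ times its true distance, which gives the $\sqrt{\log n}$ in the distortion. A far pair can share a cell only if $k$ independent Gaussians are all small. So we can take $k\approx\frac\varepsilon2\log_2n$, and then $R$ fits on one machine. Applying the rounding at every scale gives a sequential algorithm.

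**Theorem 2.** *For $\varepsilon$, $c$, and $P$ as in Theorem 1, Algorithm 1 succeeds with probability at least $1-n^{-c}$ and satisfies (1) and (2).*

**1.3.2 Methods: Random Projection in MPC.** The fast transform [2] is used in [1] to save total space. Ordinary blocked matrix multiplication is enough for this.

**Theorem 3.** *Let $k\le n$ and $m<d$ be at most $\mathrm{polylog}(nd)$. Let $M$ be a random $m\times d$ matrix, each column of which is computed locally from its own $O(k)$ independent random words. For $n$ points $p\in\mathbb R^d$, all products $Mp$ can be computed in $O(1)$ rounds with $O((nd)^\varepsilon)$ local space and $O(nd)$ total space.*

**1.3.3 Related Work.** Besides [1], the closest work we know is by Krauthgamer, Petruschka, and Petruschka [19]. They give a fast sequential partition at a single scale with separation parameter $O(\sqrt{\log n\log\log n})$, and they announce a faster version. Their proof also uses the Johnson–Lindenstrauss lemma and ball partitions of blocks of coordinates. Goranci et al. [13] achieve distortion $O(\log n)$ in $O(1)$ rounds for polynomial aspect ratio, but with total space $\tilde O(n^{1+\varepsilon})$. Bhore et al. [7] treat doubling metrics, in a number of rounds that grows with the doubling dimension. Neither of these two results implies the theorem of [1].

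Compared with [1], our proof needs no Johnson–Lindenstrauss lemma, parallel Fourier transform, covering lemma for balls, measure estimates on spheres, or buckets. The only outside tools are sorting and prefix scans.

The ingredients have precedents:

- The function $F$, the rejection procedure, and the bound $2\pi\|x-y\|_2$ behind Lemma 1 are due to [17]. We add only the truncation and the fallback grid.
- Projecting and then rounding is the pattern of Euclidean locality-sensitive hashing [3, 9].
- Sampling coordinates at large scales goes back to Hamming-space search [15, 20].
- Replacing clusters by representative points is standard; see, for example, [18].
- A final check that detects a bad projection is also used in [19].

Our contribution is the combination of these ideas and its implementation in linear space.

## 2 PRELIMINARIES

Logarithms are to base 2. Since $n\ge2$, we have $\Delta\ge2$. Distinct points of $P$ satisfy $1\le\|p-q\|_2<\Delta\sqrt d$. Property (1) of Theorem 1 is called *domination*, and the factor in (2) is the *expected distortion*.

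Let $S=(nd)^\varepsilon$. Suppose we have records of $\mathrm{polylog}(nd)$ words each, with $O(nd)$ words in all. The following standard operations take $O(1)$ rounds, $O(S)$ local space, and $O(nd)$ total space, and they are deterministic.

- **Sorting** the records by any order that a machine can evaluate on two records [11, 12].
- **Prefix scans** under an associative operation, using a tree of machines [12]. With sorting, these give *summation by key* and *lookup*, in which each record receives a copy of a record of at most comparable size that it names.
- **Broadcasting** $O(S^{2/3})$ words to all machines, along a tree of fan-out $S^{1/3}$.

## 3 SPHERICAL CUBE PARTITIONING AND ITS DISTORTION

Set

$$k=\left\lceil\tfrac\varepsilon2\log n\right\rceil,\qquad \lambda=4\cdot2^{2(c+2)/\varepsilon},\qquad L=\lceil\log(\Delta\sqrt d)\rceil .$$

Thus $\lambda$ is a constant and $(4/\lambda)^k\le n^{-c-2}$.

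Let $G$ and $U$ be $k\times d$ matrices of standard Gaussians and of uniform variables in $[0,1]$, respectively. All entries are independent of each other and of $R$. For a scale $w>0$, define the matrix $A_w$ by

$$(A_w)_{ij}=\frac{G_{ij}\cdot\mathbf 1[U_{ij}\le\rho]}{u},\qquad\text{where } u=\min(w,\Delta),\quad \rho=\frac{u^2}{w^2}.$$

For $w\le\Delta$ this is just $G/w$. Beyond $\Delta$, we delete entries instead of scaling them down. The deletion serves only to keep $\log d$ out of the distortion (see Remark 1).

---

**Algorithm 1** Spherical Cube Partitioning

1. Sample $R$, $G$, and $U$. For $0\le i<L$, let $w_i=2^i/\lambda$ and $h_i(p)=R(A_{w_i}p)$.
2. Sort $P$ lexicographically by the strings $(h_{L-1}(p),\dots,h_0(p))$, breaking ties by input index. Call the result $p_1,\dots,p_n$.

   For $0\le\ell\le L$, a *level-$\ell$ cluster* is a maximal set of points that agree on $h_i$ for all $\ell\le i<L$. Let $\ell(p,q)$ be the lowest level at which $p$ and $q$ share a cluster.
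3. For each $j\ge2$, let $\ell_j=\ell(p_{j-1},p_j)$. Join $p_j$ to its *parent*, the first point of its level-$\ell_j$ cluster. The weight of this edge is its Euclidean length.
4. If the edge from some $p_j$ to its parent is longer than $2^{\ell_j}$, report failure. Otherwise output the resulting graph $T$.

---

The clusters are nested intervals of the sorted order, and the level-$L$ cluster is all of $P$. Every parent precedes its child, so $T$ is a tree on $P$. We begin with domination and a matching upper bound.

**Lemma 2.** *If Algorithm 1 succeeds, then $\|p-q\|_2\le\mathrm{dist}_T(p,q)\le4\cdot2^{\ell(p,q)}$ for all $p,q\in P$.*

*Proof.* The first inequality is the triangle inequality.

For the second, let $f_i(p)$ be the first point of the level-$i$ cluster of $p$, and let $f_{-1}(p)=p$. Suppose that $p_j=f_{i-1}(p)$ differs from $f_i(p)$. Then $p_j$ is not first in its level-$i$ cluster, so $\ell_j\le i$. If $i\ge1$, it is first in its level-$(i-1)$ cluster, so $\ell_j\ge i$. Hence $\ell_j=i$, and $p_j$ is joined to $f_i(p)$ by an edge of length at most $2^i$.

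It follows that $\mathrm{dist}_T(p,f_\ell(p))\le1+2+\dots+2^\ell<2^{\ell+1}$. For $\ell=\ell(p,q)$ we have $f_\ell(p)=f_\ell(q)$, which gives the bound. $\square$

To control $\ell(p,q)$, we study a single scale.

**Lemma 3.** *Let $p,q\in[\Delta]^d$ be at distance $r>0$, and let $w>0$. Then*

$$\text{(a)}\quad\Pr[R(A_wp)\ne R(A_wq)]\le\min\left\{\frac{7\sqrt k\,r}{w},\ \frac{k\Delta^2r^2}{w^2}\right\},$$

$$\text{(b)}\quad\Pr[R(A_wp)=R(A_wq)]\le\left(\frac{4w}{r}\right)^k.$$

*Proof.* Let $v=p-q$ and $\mu=r^2/w^2$. The $k$ coordinates of $A_wv$ are independent and identically distributed. Given $U$, the first is a centered Gaussian with variance

$$\sigma^2=\sum_j\mathbf 1[U_{1j}\le\rho]\,\frac{v_j^2}{u^2},\qquad\text{and}\qquad\mathbb E\,\sigma^2=\mu .$$

(a) We have $\mathbb E\|A_wv\|_2\le\sqrt{k\mu}$, so Lemma 1 gives the first bound. The integer vector $v$ has at most $r^2$ nonzero coordinates. The corresponding columns of $A_w$ contain at most $kr^2$ entries, each nonzero with probability $\rho\le\Delta^2/w^2$. If all of them vanish, then $A_wp=A_wq$. This gives the second bound.

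(b) We may assume $\mu\ge1$. Either $\rho=1$, or $u=\Delta\ge|v_j|$ for all $j$. In both cases,

$$\operatorname{Var}(\sigma^2)=\rho(1-\rho)\sum_j\frac{v_j^4}{u^4}\le\mu .$$

By Chebyshev's inequality, $\Pr[\sigma^2<\mu/4]\le2/\mu$. A Gaussian of standard deviation $\sigma$ lies in $(-1,1)$ with probability at most $1/\sigma$. So each coordinate of $A_wv$ lies in $(-1,1)$ with probability at most $2/\mu+2/\sqrt\mu\le4w/r$. By Lemma 1, equal roundings require this of all $k$ coordinates. $\square$

We now supply the geometric argument, following [17].

*Proof of Lemma 1.* Points with the same rounding lie in one half-open unit cube, which proves the first claim. For the second, let $\delta=y-x$.

Consider one trial $(\theta,\tau)$. As $\theta$ ranges over $[0,1)^k$ and $a$ over $\mathbb Z^k$, the point $x+\theta-a$ covers $\mathbb R^k$ exactly once. So the trial accepts $x$ with probability $\int F=2^{-k}$.

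Say that the trial *splits* the pair if some cell receives exactly one of $x$ and $y$. For a given $\theta$ and cell $a$, this requires $\tau$ to lie between $F(x+\theta-a)$ and $F(y+\theta-a)$. Since $F$ is continuously differentiable on $\mathbb R^k$, integrating along the segment from $z$ to $z+\delta$ gives

$$\Pr[\text{split}]\le\int|F(z+\delta)-F(z)|\,dz\le\int|\langle\delta,\nabla F(z)\rangle|\,dz=2\pi\,2^{-k}\,\mathbb E\Big|\sum_j\delta_j\cot(\pi Z_j)\Big|,$$

where $Z$ has density $2^kF$. The $Z_j$ are independent, with density $2\sin^2(\pi s)$ on $[0,1]$. Each $\cot(\pi Z_j)$ has mean $\int_0^12\sin(\pi s)\cos(\pi s)\,ds=0$ and variance $\int_0^12\cos^2(\pi s)\,ds=1$. By Cauchy–Schwarz,

$$\Pr[\text{split}]\le2\pi\,2^{-k}\|\delta\|_2 .$$

If $R(x)\ne R(y)$, there are two possibilities. Either the first trial to accept at least one of the points splits them, or no trial accepts either point and the grid $\theta_0$ separates them. By independence,

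$$\Pr[R(x)\ne R(y)]\le\sum_{t=1}^N(1-2^{-k})^{t-1}\Pr[\text{split}]+(1-2^{-k})^N\|\delta\|_1\le\big(2\pi+e^{-k}\sqrt k\big)\|\delta\|_2 .$$

Finally, $2\pi+e^{-k}\sqrt k\le2\pi+1/e<7$. $\square$

It remains to sum over the levels. We use only union bounds and linearity of expectation, so it does no harm that all levels share $R$, $G$, and $U$.

*Proof of Theorem 2.* Fix distinct $p,q\in P$ at distance $r$.

*Success probability.* Choose $0\le i<L$ with $2^i\le r<2^{i+1}$. By Lemma 3(b), $h_i(p)=h_i(q)$ with probability at most $(4/\lambda)^k\le n^{-c-2}$. Otherwise $\ell(p,q)\ge i+1$, and so $r<2^{\ell(p,q)}$. By a union bound, this inequality holds for all pairs except with probability at most $n^{-c}/2$. When it does, the algorithm succeeds, because $p_j$ and its parent share a level-$\ell_j$ cluster.

*Distortion.* Domination is part of Lemma 2. If $\ell(p,q)=i+1\ge1$, then $h_i(p)\ne h_i(q)$. With $\beta=\sqrt k\,r$, Lemma 3(a) therefore gives

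$$\mathbb E\,2^{\ell(p,q)}\le1+\sum_{i<L}2^{i+1}\Pr[h_i(p)\ne h_i(q)]\le1+2\lambda\sum_{i<L}\min\left\{w_i,\ 7\beta,\ \frac{\Delta^2\beta^2}{w_i}\right\}.$$

The terms with $w_i\le\beta$ are bounded by a geometric series of sum at most $2\beta$. So are the terms with $w_i>\Delta^2\beta$. At most $2\log\Delta+1$ terms remain, and each is at most $7\beta$.

Since $r\ge1$, we get $\mathbb E\,2^{\ell(p,q)}=O(\sqrt{\log n}\cdot\log\Delta)\cdot r$. Conditioning on success at most doubles this expectation, and Lemma 2 completes the proof. $\square$

## 4 TREE EMBEDDING IN MPC

We implement Algorithm 1 with a constant number of the operations from Section 2. The strings in Step 2 can be long, so we never store them. Each point has a short record from which any symbol of its string can be recomputed.

*Proof of Theorem 1.* **Records.** One machine samples $R$ and broadcasts it. Its size is $O(k^22^k)=O(n^{\varepsilon/2}\log^2n)=O(S^{2/3})$ words.

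Let $M$ be the matrix obtained by stacking $G$ and those $A_{w_i}$ with $w_i>\Delta$. All the $w_i$ are less than $\Delta\sqrt d$, so $M$ has $m=O(k\log(2d))$ rows. Each column of $M$ is determined by the corresponding columns of $G$ and $U$.

- If $d>m$, the record of $p$ is $Mp$, computed by Theorem 3.
- If $d\le m$, the record of $p$ is $p$ itself, and we broadcast the $2kd=\mathrm{polylog}(nd)$ entries of $G$ and $U$.

Records also carry the index of their point. In both cases they have $\mathrm{polylog}(nd)$ words each and $O(nd)$ words in all, and any machine can compute $h_i(p)$ from the record of $p$.

**Order.** Given two records, a machine can compare their strings and find $\ell(p,q)$. It computes $h_{L-1},h_{L-2},\dots$ one at a time, reusing space. So one sort produces $p_1,\dots,p_n$, and comparing neighbors gives every $\ell_j$.

**Parents.** For each $j\ge2$, create a *query* consisting of $\ell_j$ and the record of $p_j$. It represents the prefix $(h_{L-1}(p_j),\dots,h_{\ell_j}(p_j))$, which is empty if $\ell_j=L$. Sort the queries together with the points, lexicographically, keeping the points in their previous order. A query is placed before every point whose string begins with its prefix. The first point after the query of $p_j$ is then the parent of $p_j$. One scan finds this point for all queries.

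**Weights.** Each of the $nd$ input coordinates looks up the parent of its point, and then the same coordinate of that parent. Summing the squared differences by point gives all the edge lengths. One more scan performs the test in Step 4.

This takes $O(1)$ rounds, $O(S)$ local space, and $O(nd)$ total space. The remaining claims are Theorem 2. $\square$

**Remark 1 (real inputs).** Suppose $P\subset\mathbb R^d$ has all distances in a known range $[1,\Phi]$. Then no deletion is needed: take $A_w=G/w$ at all scales and $L=\lfloor\log\Phi\rfloor+1$. In Lemma 3, $\sigma^2=\mu$ is deterministic, and (b) and the first bound in (a) still hold. Bounding each of the $L$ terms by $7\beta$ gives distortion $O(\sqrt{\log n}\cdot\log(2\Phi))$. For $P\subseteq[\Delta]^d$, this simpler version already proves Theorem 1 when $d\le\mathrm{poly}(\Delta)$.

**Remark 2 (dependence on $\varepsilon$).** Our constant $\lambda$ is exponential in $c/\varepsilon$. Bucketing as in [1] removes this. Use $tk$ rows with $t=\lceil2(c+2)/\varepsilon\rceil$, apply $R$ to each block of $k$ coordinates, and take $\lambda=8$. The constant in Lemma 1 becomes $7\sqrt t$, and the exponent in Lemma 3(b) becomes $tk$. The proof of Theorem 2 then applies with $\beta=t\sqrt k\,r$ and gives distortion $O((c/\varepsilon)\sqrt{\log n}\cdot\log\Delta)$, with an absolute hidden constant.

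## 5 MPC RANDOM PROJECTION

Multiplying entry by entry would create $ndm$ intermediate products. Tiling avoids this, because a tile's output is no larger than its input.

*Proof of Theorem 3.* Cut the $n\times d$ input into tiles of $k$ points by $m$ coordinates, padding with zeros. Since $k\le n$ and $m<d$, there are at most $4nd/(km)$ tiles. Each has $km=\mathrm{polylog}(nd)$ words.

Generate the random words defining $M$ in blocks of $m$ columns. Each block has $O(km)$ words, and together they have $O(kd)=O(nd)$ words. Every tile looks up the block for its coordinates.

For each of its $k$ points $p$, a tile now computes the contribution of its coordinates to the $m$ entries of $Mp$. This gives $km$ numbers per tile and $O(nd)$ numbers in all. Summing them by the key (point, row of $M$) yields every $Mp$. $\square$
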